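\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\I}{{\cal I}}
\newcommand{\Expl}{\operatorname{Expl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large Extensive-Form Fictitious Play with Best Decisions:\\
A Counterexample and a Sharp Correction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Generalized Extensive-Form Fictitious Play (GXFP) averages the locally
best action at every information set, and has been claimed to converge
in all two-player, zero-sum games. We show that it can fail in a game
with seven binary information sets, from the uniform initial strategy
and under any tie-breaking. We then correct it by scaling each step
inversely with the player's own reach probability. The new algorithm
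computes no best responses and converges in every two-player, zero-sum
game with perfect recall. After $n$ iterations, the sum of its local
counter-factual regrets, and hence its exploitability, is
$O(n^{-1/(D+1)})$, where $D$ is the dimension of the space of behavior
strategies. The correction is sharp: no smaller power of the reach
probability works. The exponent in the rate is optimal to within a
factor of two. With slowly vanishing trembles, the algorithm converges
to the set of sequential equilibria.
\end{abstract}

\section{Introduction}

Large games of imperfect information, poker in particular, are usually
solved by algorithms that work on one information set at a time. The
best known is Counter-Factual Regret Minimization (CFR), due to
Zinkevich et al.\ (2008). Such algorithms store a {\em behavior
strategy}, which assigns a distribution $b(I)$ over the actions $A(I)$
to each information set $I$. They thereby avoid the normal form, whose
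size can be exponential in that of the game tree.

Fictitious Play (FP) was formulated for the normal form (Brown, 1951).
Each player repeatedly adds to a running average a best response to
the opponent's average. Robinson (1951) proved that in a zero-sum game
the averages approach the set of Nash equilibria (NE), and Shapiro
(1958) obtained the rate $O(n^{-1/(m_1+m_2-2)})$ for players with
$m_1$ and $m_2$ pure strategies. The exponent must depend on the game.
With suitable tie-breaking, the rate is $\Theta(n^{-1/m})$ on the
$m\times m$ identity matrix (Daskalakis \& Pan, 2014), and arbitrarily
slow polynomial rates occur even without ties after the first round
(Abernethy et al., 2026).

There are two ways to move FP onto the tree. The Extensive-Form
Fictitious Play (XFP) of Heinrich et al.\ (2015) reproduces the
normal-form process in behavior strategies, and requires a full best
response at every iteration. The other way is to average locally:
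\begin{equation}\label{GXFP}
b_{n+1}(I)=\frac{n\,b_n(I)+d_n(I)}{n+1}.
\end{equation}
Here the {\em best decision} $d_n(I)$ is the action that does best at
$I$ when all other play, including the player's own later play,
follows $b_n$. Processes of this kind go back to Hendon et al.\
(1996a). Under a condition of initial uncertainty, they showed that a
limit, when there is one, is a sequential equilibrium, and that there
is a limit in generic games of perfect information. Schulze (2023)
studies (\ref{GXFP}) under the name GXFP. The main result of that
paper (its Theorems 3--5) asserts convergence to the set of NE in
every two-player, zero-sum game.

We show that this assertion is false, and prove a stronger conclusion
for the update
\begin{equation}\label{RXFP}
b_{n+1}(I)=\frac{n\,x_n(I)\,b_n(I)+d_n(I)}{n\,x_n(I)+1},
\end{equation}
where $x_n(I)$ is the probability that the player's own actions lead
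to $I$. We call (\ref{RXFP}) Reach-Scaled Extensive-Form Fictitious
Play (RXFP). Its exploitability is $O(n^{-1/(D+1)})$, with
$D=\sum_I(|A(I)|-1)$. The number $D$ is at most linear in the size of
the tree, whereas Shapiro's theorem applied to XFP has the number of
pure strategies in its place. To our knowledge, this is the first
valid convergence theorem for local averaging of best decisions that
covers all zero-sum games with perfect recall. It is a result about
fictitious play, and other kinds of algorithms have faster guarantees:
CFR does for its average strategy, and regularized optimistic methods
do for their last iterate (Lee et al., 2021).

Section 2 describes the algorithms. In section 3 we prove the
convergence rate of RXFP (Theorem \ref{main}) and its convergence to
sequential equilibria under vanishing trembles (Theorem \ref{seq}). In
section 4 we construct a game on which GXFP fails, and show that every
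power of $x_n(I)$ below one fails in the same way (Theorem
\ref{fail}). The last section is a summary.

\section{Algorithms}

We first fix the notation that the algorithms share. The game is
finite, two-player and zero-sum, with perfect recall, and every chance
move has positive probability. Player $i$ has information sets $\I^i$,
leaf utilities ${\cal U}^i(\ell)\in[-1,1]$ and expected utility $u^i$.
We put
$$
\I=\I^1\cup\I^2,\qquad M=|\I|\ge1,\qquad D=\sum_{I\in\I}(|A(I)|-1),
$$
and let $h$ be the largest number of moves that one player makes along
a path. The total exploitability,
$$
\Expl(b)=\sum_{i=1,2}\Big(\max_{\hat b^i}u^i(\hat b^i,b^{-i})-u^i(b)\Big),
$$
is continuous and vanishes exactly on the set of NE.

For $I\in\I^i$, let $x(I;b)$ be the product of the probabilities of
player $i$'s actions on the way to $I$. For a node $z$, let
$P^{-i}(z)$ be the corresponding product for the opponent and chance,
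and let $P^{-i}(I)=\sum_{z\in I}P^{-i}(z)$. The counter-factual value
of $a\in A(I)$ and that of $I$ are
$$
Q(I,a;b)=\sum_{z\in I}P^{-i}(z)\sum_{\ell}P(\ell\,|\,z,a)\,{\cal U}^i(\ell),
\qquad V(I;b)=\ip{b(I)}{Q(I;b)},
$$
where $P(\ell\,|\,z,a)$ is the probability under $b$ of ending at
$\ell$ after $a$ is taken at $z$. Since $P^{-i}(I)$ is the probability
of reaching $I$ when $i$ plays to reach it, $|Q|\le P^{-i}(I)\le1$.
When $P^{-i}(I)>0$, the action-utility used by Schulze is
$U(I,a;b)=Q(I,a;b)/P^{-i}(I)$, so $U$ and $Q$ rank the actions alike.

Call $J\in\I^i$ a {\em child} of $(I,a)$ if $(I,a)$ is player $i$'s
last move before $J$, and a {\em root} if $i$ has no move before $J$.
Perfect recall gives
\begin{equation}\label{rec}
Q(I,a;b)=f(I,a;b^{-i})+\sum_{J\text{ child of }(I,a)}V(J;b),
\end{equation}
where $f$ collects the leaves reached without a further move of $i$.
For any other strategy $\hat b^i$ it follows that
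\begin{equation}\label{PD}
u^i(\hat b^i,b^{-i})-u^i(b)
=\sum_{I\in\I^i}x(I;\hat b)\,\ip{\hat b(I)-b(I)}{Q(I;b)}.
\end{equation}
Indeed, when (\ref{rec}) is inserted in $\ip{\hat b(I)}{Q(I;b)}$, the
values $V(J;b)$ cancel except at the roots. What remains is
$\sum_{I,a}x(I;\hat b)\hat b(I,a)f(I,a;b^{-i})-\sum_{J\text{ root}}V(J;b)$,
which is the left side. This identity is standard. It underlies the
regret decomposition of Zinkevich et al.\ (2008) and is the tree
version of the performance difference lemma of Kakade and Langford
(2002). It holds for arbitrary leaf utilities.

We also allow a perturbed game, in which every action must have
probability at least $\epsilon$, where $0\le\epsilon<1/\bar A$ and
$\bar A=\max_I|A(I)|$. The original game is the case $\epsilon=0$. The
permitted distributions at $I$ form a simplex with vertices
$$
e_a=\epsilon{\bf 1}+(1-\epsilon|A(I)|)\,{\bf 1}_a,\qquad a\in A(I),
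$$
where ${\bf 1}_a$ is the unit vector of $a$. We call these vertices
{\em decisions}. A {\em best decision} is an $e_a$ for which $a$
maximizes $Q(I,a;b)$. Our measure of error is the sum of the local
regrets,
\begin{equation}\label{H}
H(b)=\sum_{I\in\I}g(I;b),\qquad g(I;b)=\max_a\ip{e_a}{Q(I;b)}-V(I;b).
\end{equation}
For permitted $b$ we have $0\le g\le2$. By (\ref{PD}),
$\Expl(b)\le H(b)$, where for $\epsilon>0$ exploitability is measured
against permitted strategies. The terms of $H$ are not weighted by
$x(I;b)$, so $H$ also detects mistakes at information sets that a
player's own strategy avoids.

Finally, let $\omega_1,\omega_2,\ldots$ be positive weights, and put
$$
W_n=\omega_1+\cdots+\omega_n,\qquad \alpha_n=\omega_n/W_n .
$$
We assume throughout that $W_n\to\infty$ and $\alpha_n\to0$. Every
sequence $\alpha_2,\alpha_3,\ldots$ in $(0,1)$ with $\alpha_n\to0$ and
$\sum\alpha_n=\infty$ arises in this way. Unit weights give
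$\alpha_n=1/n$. A subscript $n$ on $x,Q,g$ or $H$ means evaluation at
$b_n$.

\subsection{Generalized Extensive-Form Fictitious Play}

It is convenient to place GXFP in a family of processes, graded by how
much faster they may move at rarely reached information sets.

\begin{definition}
A {\em best-decision process} starts from a permitted profile $b_1$
and satisfies
$$
b_{n+1}(I)=(1-\eta_n(I))\,b_n(I)+\eta_n(I)\,d_n(I),\qquad I\in\I,
$$
where $d_n(I)$ is any best decision at $b_n$. It has {\em order}
$\gamma\ge0$ if
$$
\alpha_{n+1}\le\eta_n(I)\le1
\quad\text{and}\quad
x_n(I)^\gamma\,\eta_n(I)\le\alpha_{n+1}
$$
for all $n$ and $I$, with $0^0=1$.
\end{definition}

Ties may be broken in any way, and the steps may depend on the whole
history. At a root the step is always $\alpha_{n+1}$. The processes of
order zero are exactly the runs of GXFP, which for unit weights is
(\ref{GXFP}). Replacing $x_n(I)$ by $x_n(I)^\gamma$ in (\ref{RXFP})
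gives a process of order $\gamma$.

\subsection{Reach-Scaled Extensive-Form Fictitious Play}

RXFP is the best-decision process with
\begin{equation}\label{step}
\eta_n(I)=\frac{\omega_{n+1}}{W_nx_n(I)+\omega_{n+1}}
=\frac{\alpha_{n+1}}{(1-\alpha_{n+1})x_n(I)+\alpha_{n+1}}.
\end{equation}
It has order one, is well defined when $x_n(I)=0$, and reduces to
(\ref{RXFP}) for unit weights. An iteration takes time linear in the
size of the tree, and only the current profile is kept between
iterations.

The form of (\ref{step}) comes from XFP. There one moves toward a best
response $B$ with the step
$$
\frac{\alpha_{n+1}x(I;B)}{(1-\alpha_{n+1})x_n(I)+\alpha_{n+1}x(I;B)}
$$
(Heinrich et al., 2015). RXFP uses a best decision in place of $B$ and
sets $x(I;B)$ to one. These changes lose the equivalence with
normal-form FP, so its convergence needs a direct proof.

\section{Convergence of Reach-Scaled Fictitious Play}

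We will show that $E_n=W_nH_n$ grows more slowly than $W_n$. We first
bound its growth in one step. Next, we estimate how much of each local
strategy is replaced during an interval of time. These estimates show
that $E_n$ barely grows over an interval if every decision used in the
interval is used again near its end. Finally, we cover the run with
such intervals. The idea that recently used actions must be nearly
optimal is Robinson's (1951). The difficulty here is that the action
values depend on the player's own strategy, and can change by an
amount of order one in a single step.

Throughout this section, $b_n$ is a run of RXFP. For a decision $e$ at
$I$, define
$$
F_n(I,e)=W_n\big(\ip{e}{Q_n(I)}+2M+1\big),\qquad
C_n=\sum_{I\in\I}\max_eF_n(I,e).
$$
The maximum is attained at $d_n(I)$, and $0\le C_n\le4M^2W_n$. We will
use $C_n$ in place of $n$ to measure the length of an interval.

\begin{theorem}\label{one}
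Each $F_n(I,e)$ is nondecreasing in $n$, and so is $C_n$. Moreover,
$$
E_{n+1}\le E_n+6M^2\omega_{n+1}.
$$
\end{theorem}

\begin{proof}
Fix a player $i$, and pass from $b_n$ to $b_{n+1}$ by way of
$b'=(b^i_{n+1},b^{-i}_n)$. Let $\Delta$ denote the change from $b_n$
to $b'$. If $\Delta Q(I,a)\ge0$ for every action at $I\in\I^i$, then
$$
V(I;b')\ge\ip{b_{n+1}(I)}{Q_n(I)}\ge V(I;b_n),
$$
because $d_n(I)$ is a best decision. Backward induction with
(\ref{rec}) therefore gives $\Delta Q\ge0$ and $\Delta V\ge0$ on all
of $\I^i$; this is the usual policy improvement argument (Howard,
1960). Using (\ref{rec}) once more,
\begin{equation}\label{own}
\sum_{I\in\I^i}\Delta g(I)
\le\sum_{I\in\I^i}\Big(\sum_a\Delta Q(I,a)-\Delta V(I)\Big)
=-\sum_{J\in\I^i\text{ root}}\Delta V(J)\le0.
\end{equation}

Now let the opponent update. The number $Q(I,a)$ is the expected
utility in a modified game, where $i$ plays to reach $I$, takes $a$
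and then follows $b^i_{n+1}$, and where the leaves not below $I$ have
utility zero. Apply (\ref{PD}) to the opponent's strategy in that
game, with base strategy $b^{-i}_{n+1}$ and alternative $b^{-i}_n$.
Each $J\in\I^{-i}$ contributes at most
$2x_n(J)\eta_n(J)\le2\alpha_{n+1}$ in absolute value, so
\begin{equation}\label{opp}
|Q_{n+1}(I,a)-Q(I,a;b')|\le2M\alpha_{n+1}.
\end{equation}
Thus $Q_{n+1}(I,a)\ge Q_n(I,a)-2M\alpha_{n+1}$, and
$$
F_{n+1}(I,e)-F_n(I,e)\ge\omega_{n+1}\big(\ip{e}{Q_n(I)}+1\big)\ge0.
$$
Equations (\ref{own}) and (\ref{opp}) also give
$H_{n+1}\le H_n+4M^2\alpha_{n+1}$. Multiplying by $W_{n+1}$ and using
$H_n\le2M$ proves the last claim.
\end{proof}

For $s<T$, the updates at $I$ combine to
\begin{equation}\label{mix}
b_T(I)=(1-\theta(I))\,b_s(I)+\theta(I)\,\bar d(I),\qquad
\theta(I)=1-\prod_{n=s}^{T-1}(1-\eta_n(I)),
\end{equation}
where $\bar d(I)$ is a convex combination of
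$d_s(I),\ldots,d_{T-1}(I)$. The next result is the reason for the
choice (\ref{step}). Write $N_n(I)=W_nx_n(I)$.

\begin{theorem}\label{mass}
Let $m=W_T-W_s$. At every information set,
$$
(N_s+m)(1-\theta)\le N_s,\qquad N_T\,\theta\le m,\qquad
(N_s+m)\,\theta\le(h+1)m.
$$
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{N}
N_n(J)-(h-1)\omega_{n+1}\le N_{n+1}(J)\le N_n(J)+\omega_{n+1}.
\end{equation}
The upper bound is an equality at a root. If it holds at $I$, then at
a child $J$ of $(I,a)$,
$$
N_{n+1}(J)=N_{n+1}(I)\,
\frac{N_n(J)+\omega_{n+1}d_n(I,a)}{N_n(I)+\omega_{n+1}}
\le N_n(J)+\omega_{n+1}.
$$
For the lower bound, let $I$ range over the player's information sets
before $J$. There are at most $h-1$ of them, and $x_n(J)\le x_n(I)$
for each. Hence
$$
x_{n+1}(J)\ge x_n(J)\prod_I(1-\eta_n(I))
\ge x_n(J)-\sum_Ix_n(I)\eta_n(I)\ge x_n(J)-(h-1)\alpha_{n+1}.
$$
Multiplying by $W_{n+1}\ge W_n$ completes the proof of (\ref{N}).

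By (\ref{N}), $N_n\le N_s+W_n-W_s$ for $n\ge s$, so
$$
1-\eta_n=\frac{N_n}{N_n+\omega_{n+1}}
\le\frac{N_s+W_n-W_s}{N_s+W_{n+1}-W_s}.
$$
The product telescopes and gives the first inequality. For the second,
let $\theta_n$ be the value of $\theta$ for the interval $[s,n]$, with
$\theta_s=0$. Then
$\theta_{n+1}=(N_n\theta_n+\omega_{n+1})/(N_n+\omega_{n+1})$, so
(\ref{N}) gives $N_{n+1}\theta_{n+1}\le N_n\theta_n+\omega_{n+1}$, and
we sum over $n$. The third follows from the second and
$N_s+m\le N_T+hm$.
\end{proof}

We now bring in the assumption that the game is zero-sum.

\begin{theorem}\label{window}
Let $s\le t\le T$. Suppose that, at every $I$, each of
$d_s(I),\ldots,d_T(I)$ occurs among $d_t(I),\ldots,d_T(I)$. Then
$$
E_T\le E_s+(h+1)(C_T-C_t).
$$
\end{theorem}

\begin{proof}
We may assume $s<T$. Put $\xi(I)=\ip{d_T(I)-\bar d(I)}{Q_T(I)}\ge0$.
Any decision $e$ that enters $\bar d(I)$ equals $d_n(I)$ for some
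$n\in[t,T]$. By Theorem \ref{one},
$$
F_T(I,e)\ge F_n(I,e)=\max_{e'}F_n(I,e')\ge\max_{e'}F_t(I,e').
$$
Averaging over $e$ and summing over $I$ gives
\begin{equation}\label{err}
W_T\sum_I\xi(I)\le C_T-C_t.
\end{equation}

Put $G(I)=\ip{d_T(I)-b_s(I)}{Q_T(I)}\ge0$. By (\ref{mix}),
$g_T=(1-\theta)G+\theta\xi$ at each information set. Multiply by
$N_s+m$ and apply the first and third inequalities of Theorem
\ref{mass} to obtain
$$
m\,g_T(I)\le N_s(I)\big(G(I)-g_T(I)\big)+(h+1)\,m\,\xi(I).
$$
Since $G(I)-g_T(I)=\ip{b_T(I)-b_s(I)}{Q_T(I)}$, summing and applying
(\ref{PD}) at the profile $b_T$ yields
\begin{equation}\label{lower}
mH_T\le W_sS+(h+1)\,m\sum_I\xi(I),\qquad
S=\sum_i\big(u^i(b_T)-u^i(b^i_s,b^{-i}_T)\big).
\end{equation}
Because $u^1+u^2=0$, we also have
$S=\sum_i\big(u^i(b^i_T,b^{-i}_s)-u^i(b_s)\big)$. Applying (\ref{PD})
at the profile $b_s$, followed by (\ref{mix}) and the second
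inequality of Theorem \ref{mass}, we find
\begin{equation}\label{upper}
S=\sum_Ix_T(I)\,\theta(I)\,\ip{\bar d(I)-b_s(I)}{Q_s(I)}
\le\sum_Ix_T(I)\,\theta(I)\,g_s(I)\le\frac{m}{W_T}H_s.
\end{equation}
Insert (\ref{err}) and (\ref{upper}) in (\ref{lower}), and multiply by
$W_T/m$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
In every two-player, zero-sum game with perfect recall, perturbed or
not, every run of RXFP satisfies
$$
\Expl(b_n)\le H(b_n)\le12\,(h+1)\,M^2
\left(\frac{\max_{j\le n}\omega_j}{W_n}\right)^{1/(D+1)}
$$
for all $n$. In particular, $b_n$ converges to the set of NE. For unit
weights the bound is $12(h+1)M^2\,n^{-1/(D+1)}$.
\end{theorem}

\begin{proof}
Fix $s\le n$ and $R>0$, and put $\mu=\max_{j\le n}\omega_j$ and
$\kappa=3M^2\mu$. We show by induction on $T\in[s,n]$ that
\begin{equation}\label{ind}
E_T\le E_s+(h+1)\big(C_T/R+\kappa(R+1)^D\big).
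\end{equation}
This is clear for $T=s$. For $T>s$, read the decisions
$d_T,d_{T-1},\ldots,d_s$ in this order. Set $t_0=T$, and let
$t_1>\cdots>t_l$ be the times below $T$ at which some information set
uses a decision not yet seen there. Since $d_T$ accounts for one
decision at each information set, $l\le D$. Put
$a_j=C_T-C_{t_j}+\kappa$, so that $a_j\ge a_0=\kappa$.

Suppose first that $a_{j+1}\le(R+1)a_j$ for all $j<l$. Then
$a_l\le\kappa(R+1)^D$, and Theorem \ref{window} on $[s,T]$ with
$t=t_l$ gives (\ref{ind}).

Otherwise $a_{j+1}>(R+1)a_j$ for some $j<l$, and hence
$C_T-C_{t_{j+1}}>Ra_j$. Apply Theorem \ref{window} on $[t_{j+1}+1,T]$
with $t=t_j$, and Theorem \ref{one} to the step just before this
interval. As $6M^2\mu\le(h+1)\kappa$, we get
$$
E_T\le E_{t_{j+1}}+(h+1)a_j\le E_{t_{j+1}}+(h+1)(C_T-C_{t_{j+1}})/R.
$$
The induction hypothesis at $t_{j+1}$ now gives (\ref{ind}).

Let $\rho=(W_n/\mu)^{1/(D+1)}$. If $\rho\ge2$, take
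$R=\rho-1\ge\rho/2$. Then $C_n/R\le8M^2W_n/\rho$ and
$\kappa(R+1)^D=3M^2W_n/\rho$, so
\begin{equation}\label{restart}
E_n\le E_s+11(h+1)M^2W_n/\rho.
\end{equation}
If $\rho<2$, this already follows from $H_n\le2M$. Taking $s=1$ and
using $E_1\le2M\mu\le(h+1)M^2W_n/\rho$ gives the stated bound.

Finally, for any fixed $n_0<n$,
$$
\frac{\max_{j\le n}\omega_j}{W_n}\le\frac{W_{n_0}}{W_n}+\sup_{j>n_0}\alpha_j,
$$
so the bound tends to zero. By compactness, the distance from $b_n$ to
the set of NE does too.
\end{proof}

When $h=1$, every $x_n(I)$ equals one, and both RXFP and GXFP are
ordinary FP. For the $m\times m$ identity matrix we have $D+1=2m-1$,
and Daskalakis and Pan (2014) give a run whose exploitability is
$\Theta(n^{-1/m})$. The exponent in Theorem \ref{main} therefore
cannot be doubled.

A sequential equilibrium (Kreps \& Wilson, 1982) also requires optimal
play at information sets that the opponent avoids. A profile together
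with beliefs is {\em consistent} if it is a limit of completely mixed
profiles and their Bayesian beliefs. We use the one-shot deviation
principle (Hendon et al., 1996b): in a finite game with perfect
recall, a consistent pair is a sequential equilibrium if and only if,
conditional on any information set, its owner cannot gain by changing
the action there alone.

\begin{theorem}\label{seq}
Run RXFP with unit weights from the uniform profile, using
$\epsilon_k=1/(\bar A\ln(k+3))$ for the decisions at times
$2^k\le n<2^{k+1}$. Then $b_n$ converges to the set of sequential
equilibrium profiles of the unperturbed game.
\end{theorem}

\begin{proof}
Let $H^k$ be (\ref{H}) with $\epsilon=\epsilon_k$, and put
$X_k=2^kH^k(b_{2^k})$. Since $\epsilon_k$ decreases, $b_n$ is
permitted for $\epsilon_k$ whenever $n\le2^{k+1}$. The proof of
(\ref{restart}) involves only the times from $s$ to $n$, and the
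decision $d_n$ in it may be any best decision at $b_n$. Hence, with
constants that depend on the game,
$$
nH^k(b_n)\le X_k+O\big(2^{kD/(D+1)}\big),\qquad 2^k\le n\le2^{k+1}.
$$
Also, $|H^{k+1}-H^k|\le2M\bar A(\epsilon_k-\epsilon_{k+1})=O(1/(k+1))$.
Thus $X_{k+1}\le X_k+O(2^k/(k+1))$. Summing gives $X_k=O(2^k/(k+1))$,
so $H^k(b_n)=O(1/(k+1))$ during stage $k$.

During this stage $P^{-i}(I)$ is at least a positive constant times
$\epsilon_k^h$. Dividing $g$ by it, we obtain at every $I$
$$
\max_aU(I,a;b_n)-\ip{b_n(I)}{U(I;b_n)}
\le O\Big(\frac{\epsilon_k^{-h}}{k+1}\Big)+2\bar A\epsilon_k\longrightarrow0.
$$
Each $b_n$ is completely mixed. By perfect recall, its Bayesian belief
at $z\in I$ is $P^{-i}(z)/P^{-i}(I)$, so $U$ is the conditional
utility under these beliefs. Every limit point of the profiles and
beliefs is therefore consistent and admits no profitable one-shot
deviation. The result follows by compactness.
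\end{proof}

\section{A Game on Which Smaller Steps Fail}

We first locate the gap in the argument of Schulze (2023). We then
construct a game that rules out its conclusion, along with the same
conclusion for any process of order less than one.

\subsection{The earlier argument}

That argument follows Hofbauer and Sorin (2006). It takes each
player's average gain from changing a single information set to its
best decision, adds the two averages to form a function $\tilde v$,
and asserts that $d\tilde v/dt\le-\tilde v$ in continuous time. The
difficulty is that the gain at one information set depends on the
player's own behavior at the others.

For example, suppose that player 1 enters with probability $p$, then
continues with probability $r$, and wins one unit by doing both, while
player 2 has an irrelevant move. Then $\tilde v=(p+r)/2-pr$. If $p=r$
initially, best decisions raise the two together, and
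$\tilde v=p(1-p)$ increases as long as $p<1/2$. The game below
arranges for a similar burst of growth to recur forever.

\subsection{The game}

Fix $\gamma\in[0,1)$, $\nu\in(0,1/2]$ and the weights. Choose an
integer $k\ge2$ with $k(1-\gamma)>1$, and put
$$
K=2^{10},\qquad w=\frac1{40k},\qquad \zeta=2^{-11}w.
$$
Choose $\delta>0$ so small that
\begin{equation}\label{delta}
17\cdot2^{19}k\,\delta\le\zeta,\qquad
16\,(K\delta)^{k(1-\gamma)}<\zeta\delta,
\end{equation}
and put
$$
\beta=\zeta\delta,\qquad p_*=2^{-9}(\delta/K)^k,\qquad c=2^{-11}p_*.
$$
Choose $n_0$ such that $W_{n_0}\ge2W_1$ and $\alpha_n\le c$ for all
$n>n_0$. Let $L_i=L\delta^{k-i}$ for $1\le i\le k$, with $L$ so large
that $L_1\nu W_1>8W_{n_0}/c$. Indices in $\{1,\ldots,k\}$ are read
cyclically. Set $w_{ii}=1$, $w_{i,i+1}=\zeta$, and $w_{ij}=w$ for all
other pairs.

Chance deals player 1 a hand $i\in\{1,\ldots,k\}$ and player 2 a hand
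$j\in\{0,1,\ldots,k\}$, privately, uniformly and independently. Player
1 folds ($a=0$) or enters ($a=1$), and after entering makes a second
choice $a'\in\{0,1\}$. In either case player 2, who sees only $j$,
chooses $a''\in\{0,1\}$. Player 1 receives
$$
\begin{array}{ll}
\big[a\,(16\,a'\,{\bf 1}_{\{i=j\}}+w_{ij})-\beta/k\big]\,a''/c
&\text{if }j\ge1,\\[4pt]
a\,(L_i\,a''-2a'-1)+a''/k&\text{if }j=0.
\end{array}
$$
Rescaling these utilities into $[-1,1]$ changes no decision, so we
leave them as they are.

Let $p_i$ and $r_i$ be the probabilities of $a=1$ and $a'=1$ with hand
$i$. Let $q_j$ be the probability of $a''=1$ with hand $j\ge1$, and
$v$ the same probability with hand $0$. With $y_j=q_j/c$,
\begin{equation}\label{u}
k(k+1)\,u^1=\sum_ip_i\Phi_i-\beta\sum_jy_j+v,
\end{equation}
where
$$
\Phi_i=r_i(16y_i-2)+\sum_jw_{ij}y_j+L_iv-1.
$$
The coefficient of $y_j$ in (\ref{u}) is $Z_j-\beta$, where
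$$
Z_j=16\,r_jp_j+\sum_iw_{ij}p_i.
$$
We take $\epsilon=0$, and say that a probability {\em rises} or {\em
falls} at time $n$ if the decision $d_n$ moves it toward one or toward
zero. The best decisions are as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & rises if & falls if\\ \hline
$p_i$ & $\Phi_i>0$ & $\Phi_i<0$\\
$r_i$ & $y_i>1/8$ & $y_i<1/8$\\
$q_j$ & $Z_j<\beta$ & $Z_j>\beta$\\
$v$ & never & always
\end{tabular}
\end{center}
Nothing will be assumed about ties.

The variables $p_i,q_j,v$ belong to roots. Between times $n$ and $n'$,
each retains at least the fraction $W_n/W_{n'}$ of its value, and
exactly this fraction if it falls throughout. Since $5kw=1/8$, we also
have
\begin{equation}\label{quiet}
\Phi_i\le-\tfrac12\quad\text{whenever}\quad
y_i<\tfrac18,\quad L_iv\le\tfrac18,\quad\max_ly_l\le5.
\end{equation}

\subsection{Failure of convergence}

The hands take turns. When $p_{j-1}$ has decayed far enough, $q_j$
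rises until entering with hand $j$ becomes profitable. Player 2
reverses course almost at once, but $r_j$ is still far from its best
value. Its improvement keeps $\Phi_j$ positive until $p_j$ is large.
Then $p_j$ decays, and the turn passes to hand $j+1$. Hand $0$ serves
only to start the cycle.

To make this precise, say that the process is {\em ready for $j$} at a
time $s\ge n_0$ if $y_i<1/8$ and $L_iv\le1/8$ for all $i$, and
\begin{equation}\label{ready}
2^{-9}(\delta/K)^m\le p_{j-1-m}\le(K\delta)^m,\qquad 0\le m\le k-1.
\end{equation}

\begin{theorem}\label{cycle}
If a best-decision process of order $\gamma$ is ready for $j$ at time
$s$, then it is ready for $j+1$ at some time $s'>s$. Throughout
$[s,s']$, we have $p_{j-1}\ge\delta/K$ and $\Phi_{j-1}\le-1/2$.
\end{theorem}

\begin{proof}
Write $P=p_{j-1}$. We call $\alpha=\alpha_{n+1}\le c$ the {\em length}
of step $n$. A step increases $y_j$ by at most $\alpha/c$. Steps of
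total length $\sigma<1$ multiply $W$ by at most $1/(1-\sigma)$. The
inequalities $L_iv\le1/8$ hold from $s$ on.

\medskip\noindent{\em Waiting.}
Let $t\ge s$ be the first time at which some $Z_l\le\beta$. At time
$s$ every $Z_l\ge\zeta P>\beta$, so $t>s$. By (\ref{quiet}), every
variable falls before $t$. The $p_i$ therefore shrink by the common
factor $W_s/W_n$, and $t$ is finite. On $[s,t]$, (\ref{ready}) gives
$p_i\le2^{19}\delta P$ for $i\ne j-1$. By (\ref{delta}),
$$
\zeta P\le Z_j\le2\zeta P<wP\le Z_l,\qquad l\ne j.
$$
Hence $Z_j(t)\le\beta<Z_j(t-1)$, and $\delta/4\le P(t)\le\delta$. As
$W_s/W_t=P(t)/P(s)$, and the steps of $r_j$ are at least $\alpha$, it
follows that
\begin{equation}\label{wait}
\delta/4\le W_s/W_t\le2^9\delta,\qquad r_j(t)\le2^9\delta,\qquad
p_j(t-1)\le(K\delta)^k.
\end{equation}

Let $s'$ be the first time with $W_{s'}\ge128W_t$, so that
$W_{s'}\le256W_t$. Whatever happens on $[t,s']$, we have there
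$$
P\ge\delta/K,\qquad p_j\ge p_*,\qquad
Z_l\ge w\delta/K>\beta\quad(l\ne j).
$$
Thus every $q_l$ with $l\ne j$ falls throughout $[s,s']$. By
(\ref{quiet}), every $p_i$ with $i\ne j$ falls at each time in
$[s,s']$ at which $y_j\le5$.

\medskip\noindent{\em The rise of $q_j$.}
Let $\tau$ be the first time after $t$ with $\Phi_j\ge0$, or $s'$ if
that comes first. Note that $\Phi_j(t)<0$, and that $y_j\ge1$ implies
$\Phi_j\ge0$. So for $t-1\le n<\tau$ we have $y_j(n)<1$, and every
$p_i$ falls. For these $n$, Definition 1, (\ref{delta}) and
(\ref{wait}) give
\begin{equation}\label{Z}
\begin{split}
|Z_j(n+1)-(1-\alpha)Z_j(n)|
&\le16\,p_j(n)\,|r_j(n+1)-r_j(n)|\\
&\le16\,\alpha\,p_j(n)^{1-\gamma}<\alpha\beta.
\end{split}
\end{equation}
This is where $\gamma<1$ is needed. It follows that $Z_j<\beta$, and
so $q_j$ rises, at the times $t<n<\tau$. Each of these steps adds at
least $\alpha/2$ to $q_j$, while $q_j(\tau-1)<c$. Allowing for the
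steps $t$ and $\tau-1$, the total length from time $t$ to time $\tau$
is at most $4c$. Hence $W_\tau\le2W_t$, so $\tau<s'$ and
$\Phi_j(\tau)\ge0$.

By (\ref{Z}), $Z_j(t)\ge\beta-2c\beta$, and each later step before
$\tau$ lowers $Z_j$ by at most $2\alpha\beta$. Each such step also
increases $r_j$ by at most $\alpha/p_*$. Writing $y=y_j(\tau)$ and
$r=r_j(\tau)$, we obtain
$$
Z_j(\tau)\ge\beta-10c\beta,\qquad y\le2,\qquad
r\le2^9\delta+4c/p_*\le2^{-8}.
$$
The inequality $\Phi_j(\tau)\ge0$ now gives
$y\ge1-\frac14-30\cdot2^{-8}\ge\frac58$. In particular,
$y(1-r)\ge\frac12$.

\medskip\noindent{\em The rise of $p_j$.}
Let $\tau'$ be the first time with $W_{\tau'}>2W_\tau$. Then
$W_{\tau'}\le8W_t$, so $\tau'<s'$. For $\tau\le n<\tau'$, put
$\lambda=W_\tau/W_n\ge1/2$. We have $y_j(n)\ge\lambda y>1/8$, so $r_j$
rises at all of these times, and $r_j(n)\ge\lambda r+1-\lambda$. The
sum $\sum_lw_{jl}y_l+L_jv$ is at least $\lambda$ times its value at
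$\tau$. Moreover,
$$
(\lambda r+1-\lambda)(16\lambda y-2)
=\lambda r(16y-2)+(1-\lambda)\big(16\lambda y(1-r)-2\big).
$$
Consequently,
$$
\Phi_j(n)\ge\lambda\Phi_j(\tau)+(1-\lambda)\big(16\lambda y(1-r)-3\big)
\ge1-\lambda.
$$
Thus $p_j$ rises for $\tau<n<\tau'$, and
$p_j(\tau')\ge1-W_{\tau+1}/W_{\tau'}\ge1/4$. On $[\tau',s']$ it
follows that
\begin{equation}\label{big}
Z_j\ge p_j\ge\frac14\cdot\frac{2W_t}{256W_t}=2^{-9}>\beta.
\end{equation}

\medskip\noindent{\em The return of $q_j$.}
Since $r_j$ rises at time $\tau$, we have
$Z_j(\tau+1)\ge(1-c)Z_j(\tau)\ge\beta-11c\beta$. For $\tau<n<\tau'$,
both $r_j$ and $p_j$ rise, so
$$
Z_j(n+1)\ge(1-\alpha)Z_j(n)+\alpha.
$$
In this period $Z_j$ gains at least $\alpha/2$ per step while
$Z_j\le\beta$, and stays above $\beta$ once it has passed it. The
steps with $Z_j\le\beta$ therefore come first, and all but the last of
them have total length at most $22c\beta\le c$. Counting that last
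step and the step $\tau$, and using (\ref{big}), we see that between
$\tau$ and $s'$ the variable $q_j$ can rise only during an initial
stretch of length at most $3c$. Thus $y_j\le5$ on all of $[s,s']$. At
the end of the stretch $W\le W_t/(1-7c)\le2W_t$, so
$y_j(s')\le10/128<1/8$.

By (\ref{quiet}), we now know that $\Phi_i\le-1/2$ on $[s,s']$ for all
$i\ne j$. Each of these $p_i$ is multiplied by $W_s/W_{s'}$, which
lies in $[\delta/K,K\delta]$ by (\ref{wait}). Together with
$2^{-9}\le p_j(s')\le1$, this is (\ref{ready}) for $j+1$.
\end{proof}

It remains to show that the process enters the cycle.

\begin{theorem}\label{fail}
Let $0\le\gamma<1$. In the game of section 4.2, every best-decision
process of order $\gamma$ with $v(1)\ge\nu$ satisfies
$$
\Expl(b_n)\ge\frac{\delta}{2K\,k(k+1)}>0
$$
for all large $n$. In particular, GXFP started from the uniform
profile has no NE among its limit points, under any tie-breaking, in a
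game with seven binary information sets.
\end{theorem}

\begin{proof}
Put $\Theta_i=L_i\,v(1)W_1$, so that $L_iv(n)=\Theta_i/W_n$ and
$\Theta_i\ge\Theta_1>8W_{n_0}/c$. Since $\Phi_i\ge\Theta_i/W_n-3$, the
variable $p_i$ rises as long as $W_n<\Theta_i/3$. As $W_{n_0}\ge2W_1$,
this implies
\begin{equation}\label{start}
p_i(n)\ge\min\Big\{\frac12,\frac{\Theta_i}{6W_n}\Big\},\qquad n\ge n_0.
\end{equation}
Let $s$ be the first time with $W_s\ge8\Theta_k$, so that
$W_s\le16\Theta_k$. On $[n_0,s]$ we have $p_k\ge1/96$, and hence every
$Z_l\ge\zeta/96>\beta$. All the $q_l$ fall on this interval, so
$y_l(n)\le W_{n_0}/(cW_n)$, which is below $1/8$ once
$W_n\ge\Theta_1$.

By (\ref{quiet}), $p_i$ then falls from the first time at which
$W_n\ge8\Theta_i$ until time $s$. At that first time
$W_n\le16\Theta_i$. Combining this with (\ref{start}),
$$
\delta^{k-i}/96\le p_i(s)\le\min\{1,2\delta^{k-i}\}.
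$$
So the process is ready for $j=1$ at time $s$.

Now apply Theorem \ref{cycle} repeatedly. At every time $n\ge s$, some
hand $i$ has $p_i\ge\delta/K$ and $\Phi_i\le-1/2$. By (\ref{u}),
player 1 gains at least the stated amount by always folding that hand.
For GXFP we have $\gamma=0$ and may take $k=2$, so that player 1 has
four information sets and player 2 has three.
\end{proof}

The condition $v(1)\ge\nu$ excludes only a fraction $\nu$ of the
initial profiles, and $\nu$ may be as small as we please. The depth of
the game is minimal: player 1 moves at most twice and player 2 once,
while GXFP is ordinary FP if neither player moves twice.

One can also start (\ref{GXFP}) at $n=0$, so that $b_1$ consists of
the best decisions at the uniform profile. To cover this convention,
give player 1 one more hand, with a single binary choice made with
probability $z$, that adds $-z(1+\Lambda v)$ to the right side of
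(\ref{u}). For large $\Lambda$ we get $z(1)=0$ and $v(1)=1$. After
that $z$ remains zero, and the proof applies with only the
normalization of (\ref{u}) changed.

\section{Summary}

Averaging best decisions at the same rate everywhere does not solve
every zero-sum game. Scaling the step by the player's own reach
probability does. The resulting algorithm, RXFP, drives the sum of the
local counter-factual regrets to zero at the rate $n^{-1/(D+1)}$, from
any initial profile and under any tie-breaking. The bound also holds
in perturbed games, and slowly removing the perturbation leads to
sequential equilibria. Together, Theorems \ref{main} and \ref{fail}
show that the least order at which a best-decision rule can converge
in all zero-sum games with perfect recall is exactly one.

The utilities in our counterexample span many orders of magnitude, and
it does not conflict with the good numerical performance that Schulze
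(2023) reports on a poker model. We have treated simultaneous updates
only, and have not decided whether GXFP converges when its best
decisions are replaced by full best responses.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Abernethy, J., Lazarsfeld, J., \& Wibisono, A. (2026).
Arbitrarily slow polynomial convergence of fictitious play.
arXiv:2610.08768.
\item Brown, G. W. (1951). Iterative solution of games by fictitious
play. In {\em Activity Analysis of Production and Allocation},
374--376. Wiley.
\item Daskalakis, C., \& Pan, Q. (2014). A counter-example to Karlin's
strong conjecture for fictitious play. In {\em FOCS}. arXiv:1412.4840.
\item Heinrich, J., Lanctot, M., \& Silver, D. (2015). Fictitious
self-play in extensive-form games. In {\em ICML}, 805--813.
\item Hendon, E., Jacobsen, H. J., \& Sloth, B. (1996a). Fictitious
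play in extensive form games. {\em Games and Economic Behavior}, 15,
177--202.
\item Hendon, E., Jacobsen, H. J., \& Sloth, B. (1996b). The
one-shot-deviation principle for sequential rationality. {\em Games
and Economic Behavior}, 12, 274--282.
\item Hofbauer, J., \& Sorin, S. (2006). Best response dynamics for
continuous zero-sum games. {\em Discrete and Continuous Dynamical
Systems B}, 6, 215--224.
\item Howard, R. A. (1960). {\em Dynamic Programming and Markov
Processes}. MIT Press.
\item Kakade, S., \& Langford, J. (2002). Approximately optimal
approximate reinforcement learning. In {\em ICML}, 267--274.
\item Kreps, D. M., \& Wilson, R. (1982). Sequential equilibria. {\em
Econometrica}, 50, 863--894.
\item Lee, C.-W., Kroer, C., \& Luo, H. (2021). Last-iterate
convergence in extensive-form games. In {\em NeurIPS}.
arXiv:2106.14326.
\item Robinson, J. (1951). An iterative method of solving a game. {\em
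Annals of Mathematics}, 54, 296--301.
\item Schulze, T. P. (2023). A generalized extensive-form fictitious
play algorithm. arXiv:2310.09658.
\item Shapiro, H. N. (1958). Note on a computation method in the
theory of games. {\em Communications on Pure and Applied Mathematics},
11, 587--593.
\item Zinkevich, M., Johanson, M., Bowling, M., \& Piccione, C.
(2008). Regret minimization in games with incomplete information. In
{\em Advances in Neural Information Processing Systems 20}.
\end{list}

\end{document}
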